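# MOPO without Telescoping: A One-Step Proof of the Performance Guarantee

Claude

*Autonomous unpublished manuscript*

## Abstract

Model-based offline reinforcement learning trains a policy in a learned model that cannot be corrected by further interaction. MOPO (Yu et al., 2020) guards against model error by subtracting an error estimate from the reward. Its main theorem says that the learned policy competes with every other policy, up to twice the penalty that the competitor accumulates in the model. The proofs known to us first derive an exact formula for the gap between true and model returns, by telescoping or by inverting an operator, and then bound that formula. We show that the formula is unnecessary. If the desired bound on the gap holds up to an additive constant $m$, one Bellman step shows that it holds up to $\gamma m$, so the least such constant is zero. This proves the theorem for bounded rewards. Repeating the same step proves it for unbounded rewards, under the convergence condition that the original proof uses implicitly. An example shows that this condition cannot be dropped.

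## 1 Introduction

A dynamics model fitted to a fixed dataset may be accurate in some regions and poor in others. A useful guarantee should charge a policy only for the errors it encounters. The main theorem of Yu et al. [17, Theorem 4.4] does this. The policy $\hat\pi$ that is optimal in the model with penalized reward $r-\lambda u$ satisfies

$$\eta_M(\hat\pi)\ \ge\ \sup_\pi\{\eta_M(\pi)-2\lambda\epsilon_u(\pi)\},$$

where $\eta_M$ is the true return and $\epsilon_u(\pi)$ is the discounted sum of the error estimate $u$ along model rollouts of $\pi$.

The most elementary way to compare a true value function $V$ with a model value function $\hat V$ is to bound $\sup|V-\hat V|$ in terms of itself. That argument is too weak here, because it charges every policy for the worst state. The existing proofs therefore establish an identity that expresses the gap as a discounted sum of one-step errors. Can the theorem be reached without such an identity?

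It can, if we *subtract the desired bound before taking the supremum*. The accumulated error estimate is itself a value function $U$ of the model. Its Bellman equation absorbs the one-step error, and the elementary argument, applied to $|V-\hat V|-\lambda U$, loses nothing.

Our contribution is a proof of the full theorem built on this observation, with the original constant, an arbitrary function class, and general state and action spaces. Its only computation is one line. The tools are classical, and we claim only the shorter route.

## 2 Related Work

**Pessimism in offline RL.** Reward-adjusted models were studied by Petrik et al. [13]. Kidambi et al. [8] and Jin et al. [6] analyze other forms of pessimism. The passage from a two-sided evaluation bound to a policy guarantee takes three inequalities. We keep this step as it is in [17]; Buckman et al. [5] give an abstract version. What we simplify is the evaluation bound, which accounts for most of the original proof.

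**Simulation identities.** Evaluation bounds of this kind are called simulation lemmas, after Kearns and Singh [7]. We know of three routes to the trajectory-weighted form needed here.

1. Yu et al., following Luo et al. [10], introduce for each $j$ a process that switches from the model to the true dynamics at time $j$. They compute the differences of consecutive returns and sum them.
2. One can subtract two Bellman equations, invert $I-\gamma\hat P$, and expand the inverse as a series to recognize the occupancy measure. See [1], or [2, Lemma 2] for a recent instance.
3. One can telescope Bellman residuals along a rollout, or equivalently use the flow equation of the occupancy measure [16, Lemma 1].

The last two are the shortest earlier proofs we know. All three prove an exact identity and then estimate it.

**Contraction and comparison arguments.** Using monotonicity together with discounting goes back at least to Blackwell [3], and Lemma 4.1 below is an instance of the comparison principle of dynamic programming [14, Section 6.2]. The argument closest to ours is the sup-norm proof of the simulation lemma, which Lobel and Parr [9, Appendix A] reproduce from notes of Jiang. Bozkurt et al. [4] give weighted-norm bounds. Both measure the one-step error by a supremum over states, and so do not yield $\epsilon_u(\pi)$. State-dependent perturbation bounds appear in van Dijk and Puterman [15], and bounds through integral probability metrics in Müller [11]. Treating accumulated uncertainty as a value function is also an established idea [5, 12]. Our proof invokes none of these results.

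## 3 Preliminaries

Let $M=(\mathcal S,\mathcal A,T,r,\mu_0,\gamma)$ be a Markov decision process with $\gamma\in(0,1)$. The model $\widehat M$ replaces the dynamics $T$ by $\widehat T$. The expected discounted returns of a policy $\pi(a\mid s)$ are $\eta_M(\pi)$ and $\eta_{\widehat M}(\pi)$. We write $\hat{\mathbb E}$ for expectation over rollouts of $\pi$ in the model. For a function $u\ge0$ on $\mathcal S\times\mathcal A$, put

$$\epsilon_u(\pi):=\hat{\mathbb E}\Big[\sum_{t\ge0}\gamma^t u(s_t,a_t)\Big]\in[0,\infty].$$

With $\pi$ fixed, let $V=V_M^\pi$ and $\hat V=V^\pi_{\widehat M}$ be its value functions. Let $U\ge0$ be its value function in the model when the reward is $u$. The $\mu_0$-averages of $V,\hat V,U$ are $\eta_M(\pi),\eta_{\widehat M}(\pi),\epsilon_u(\pi)$.

Let $Pf(s)$ and $\hat Pf(s)$ be the expectations of $f$ after one step of $\pi$ from $s$, under $T$ and $\widehat T$ respectively. These operators are linear, preserve inequalities, and fix constants. Writing $r^\pi,u^\pi$ for averages over $a\sim\pi(\cdot\mid s)$, we have the Bellman equations

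$$V=r^\pi+\gamma PV,\qquad \hat V=r^\pi+\gamma\hat P\hat V,\qquad U=u^\pi+\gamma\hat PU. \tag{1}$$

**Convergence convention.** As is implicit in [17], for every policy the discounted reward sums and the expectations of $V$ and $\hat V$ converge absolutely, and

$$\gamma^t\,\hat{\mathbb E}\big[V(s_t)-\hat V(s_t)\big]\longrightarrow0. \tag{2}$$

All of this is automatic for bounded rewards. For unbounded rewards, (2) is equivalent to the limit taken in the original proof (Appendix A), and the theorem is false without it (Appendix C).

## 4 The MOPO Guarantee from One Bellman Step

We first bound the evaluation error of a single policy (Section 4.1) and then compare policies (Section 4.2). The proofs are in Appendix B.

### 4.1 Bounding the error: from one step to the whole return

**Lemma 4.1 (Comparison lemma).** *Let $\lambda\ge0$, and suppose that a policy $\pi$ satisfies*

$$\gamma\,|PV-\hat PV|\le\lambda u^\pi. \tag{3}$$

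*Then $|\eta_M(\pi)-\eta_{\widehat M}(\pi)|\le\lambda\epsilon_u(\pi)$.*

The two assumptions of [17] serve only to supply (3).

**Assumption 4.2.** There are a constant $c\ge0$ and a class $\mathcal F$ of functions on $\mathcal S$ with $V_M^\pi\in c\mathcal F$ for every $\pi$.

**Assumption 4.3.** The error estimate $u$ is admissible, meaning that for all $(s,a)$,

$$\sup_{f\in\mathcal F}\Big|\mathbb E_{s'\sim T(s,a)}f(s')-\mathbb E_{s'\sim\widehat T(s,a)}f(s')\Big|\le u(s,a).$$

Indeed, write $V=cf$ with $f\in\mathcal F$, apply Assumption 4.3 to $f$, and average over $a\sim\pi(\cdot\mid s)$. This gives (3) for every policy, with $\lambda:=\gamma c$.

### 4.2 Comparing policies in the penalized model

MOPO forms the MDP $\widetilde M$ with dynamics $\widehat T$ and reward $r-\lambda u$. It outputs a policy $\hat\pi$ that maximizes

$$\eta_{\widetilde M}(\pi)=\eta_{\widehat M}(\pi)-\lambda\epsilon_u(\pi).$$

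For $\delta\ge\delta_{\min}:=\min_\pi\epsilon_u(\pi)$, let $\pi^\delta$ maximize $\eta_M(\pi)$ subject to $\epsilon_u(\pi)\le\delta$.

**Theorem 4.4 (Yu et al. [17]).** *If Assumptions 4.2 and 4.3 hold and $\lambda=\gamma c$, then*

$$\eta_M(\hat\pi)\ge\sup_\pi\{\eta_M(\pi)-2\lambda\epsilon_u(\pi)\}. \tag{4}$$

*Consequently, for every $\delta\ge\delta_{\min}$,*

$$\eta_M(\hat\pi)\ge\eta_M(\pi^\delta)-2\lambda\delta. \tag{5}$$

**Interpretation.** The earlier proofs solve for the evaluation error and then estimate the solution. Ours checks the estimate directly. Compared with the original proof, this removes the switching processes, the decomposition of their returns, and the telescoping lemma.

Routes 2 and 3 of Section 2 are already short, so the saving there is smaller. It consists of the exact identity and the inversion or summation that produces it. For bounded rewards, everything after the Bellman equations reduces to one line and the fact that $0\le m\le\gamma m$ forces a finite $m$ to be zero. No series, operator inverse, occupancy measure, or induction on time is used. For unbounded rewards we repeat that line and take the single limit (2).

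## 5 Conclusion

The MOPO guarantee follows from the same contraction step as the worst-case simulation lemma, once the accumulated penalty is subtracted before the supremum is taken. The exact simulation identity remains useful when errors of opposite signs cancel, but this theorem makes no use of such cancellation.

# Appendix

## A Reminders about value functions

Each equation in (1) comes from separating the reward at time zero and using the Markov property. For $U$ the terms are nonnegative, so the equation holds in $[0,\infty]$. We take $0\cdot\infty=0$.

For unbounded rewards, relations between functions may be read as holding almost surely at every time of a model rollout. The operator $\hat P$ preserves such relations, because it passes from the law of $s_t$ to that of $s_{t+1}$.

To compare (2) with the original proof, let $W_t$ be the expected return when the first $t$ transitions follow $\widehat T$ and the rest follow $T$. Appendix B of [17] starts from $\eta_{\widehat M}(\pi)-\eta_M(\pi)=\sum_t(W_{t+1}-W_t)$. Since $W_0=\eta_M(\pi)$, this asserts that $W_t\to\eta_{\widehat M}(\pi)$. The rewards before time $t$ cancel in $W_t-\eta_{\widehat M}(\pi)$, leaving exactly the quantity in (2).

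## B Proofs

**Proof of Lemma 4.1.** Fix a sign and let $\Delta=\pm(V-\hat V)$. Call a function $m$ a *slack* if $\Delta\le\lambda U+m$. If $m$ is a slack, then so is $\gamma\hat Pm$, because (1) and (3) give

$$\Delta\;=\;\pm\gamma(PV-\hat PV)+\gamma\hat P\Delta\;\le\;\lambda u^\pi+\gamma\hat P(\lambda U+m)\;=\;\lambda U+\gamma\hat Pm .$$

If the reward is bounded, the least nonnegative constant slack $m=\sup_s(\Delta-\lambda U)^+(s)$ is finite. Since $\gamma m$ is also a slack, $m\le\gamma m$, and so $m=0$.

In general, $\Delta$ is itself a slack because $U\ge0$. Hence so is $\gamma^t\hat P^t\Delta$ for every $t$, and its $\mu_0$-average tends to $0$ by (2).

In either case, averaging over $\mu_0$ gives $\pm\big(\eta_M(\pi)-\eta_{\widehat M}(\pi)\big)\le\lambda\epsilon_u(\pi)$. ∎

**Proof of Theorem 4.4.** For any $\pi$, use in turn Lemma 4.1 for $\hat\pi$, the optimality of $\hat\pi$, and Lemma 4.1 for $\pi$:

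$$\eta_M(\hat\pi)\;\ge\;\eta_{\widehat M}(\hat\pi)-\lambda\epsilon_u(\hat\pi)\;\ge\;\eta_{\widehat M}(\pi)-\lambda\epsilon_u(\pi)\;\ge\;\eta_M(\pi)-2\lambda\epsilon_u(\pi).$$

This is (4), and taking $\pi=\pi^\delta$ gives (5). ∎

## C The convergence convention cannot be dropped

This example is not needed for the proof. It shows that Assumptions 4.2 and 4.3 alone do not imply (4), even in the Lipschitz setting of [17] and with all returns finite.

Take $\gamma=\tfrac12$. The states are the following points of the Euclidean plane, and the initial state is $x_0$:

$$x_0=(-1,0),\qquad z=(0,0),\qquad x_n=(2^n,0),\qquad y_n=(2^n,\tfrac14)\qquad(n\ge1).$$

There are two actions, *stop* and *go*, which differ only at $x_0$.

- In both MDPs, stopping at $x_0$ pays $\tfrac12$ and leads to $z$. The state $y_n$ pays $2^n$ and leads to $z$. The state $z$ is absorbing and pays $0$.
- Going at $x_0$, or taking either action at $x_n$ with $n\ge1$, pays $0$. In these cases $T$ moves from $x_n$ to $x_{n+1}$ or $y_{n+1}$ with equal probability, while $\widehat T$ always moves to $x_{n+1}$.

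A true rollout that proceeds from $x_n$ almost surely reaches some $y_{n+k}$ after $k$ steps, and so earns $2^{-k}2^{n+k}=2^n$. Thus $V(s)$ is the first coordinate of $s$ for all $s\ne x_0$. If the policy goes with probability $p$, then $V(x_0)=(1+p)/2$. For $s\ne x_0$ we have $|V(x_0)-V(s)|\le1+V(s)\le\|s-x_0\|$, so every $V_M^\pi$ is 1-Lipschitz.

Let $\mathcal F$ be the class of 1-Lipschitz functions. The two dynamics differ at most by moving mass $\tfrac12$ through distance $\tfrac14$, so both assumptions hold with $c=1$ and $u\equiv\tfrac18$. Then $\lambda=\tfrac12$, and $2\lambda\epsilon_u(\pi)=\tfrac14$ for every policy.

The model return is $(1-p)/2$ and the penalty does not depend on $p$, so MOPO stops and $\eta_M(\hat\pi)=\tfrac12$. But the right side of (4) is $1-\tfrac14=\tfrac34$. For the policy that always goes, the quantity in (2) equals $1$ at every $t$.
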